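# Tight Bounds for Batch-Dynamic Low Out-Degree Orientation with Few Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic orientation algorithms keep out-degrees low by flipping edges, and the known online tradeoffs allow at least a constant number of flips per update. When updates arrive in batches, a much smaller worst-case budget makes sense: $f$ flips for a whole batch of at most $b$ updates. We ask what out-degree such a budget can buy.

Consider simple $n$-vertex graphs whose arboricity never exceeds a known bound $c$. Suppose that $f\le b/4$ and that $N=cn/(f+c^2)$ is at least 16. We prove that the best out-degree an online algorithm can guarantee is
$$\Theta(c\,\kappa\log_\kappa N),\qquad\text{where }\kappa=\min\{b/f,\sqrt N\}.$$
The lower bound also holds for randomized algorithms with amortized budgets.

For the upper bound we give, for each integer $2\le k\le n$, a parallel algorithm that maintains out-degree $O(ck\log_k n)$. It processes a batch of size $b$ with at most $\lceil b/k\rceil$ flips, $O(b)$ expected work and $O(\log^2 n)$ span, when deletions are given by pointer. Run sequentially, it is deterministic and takes constant worst-case time per update. Out-degree $O(c\log n)$ was not previously known in constant worst-case time or in linear worst-case work.

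## 1 Introduction

A *$\Delta$-orientation* of an undirected graph directs the edges so that at most $\Delta$ of them leave any vertex. A graph of arboricity $c$ has a $c$-orientation. In the dynamic problem, edges are inserted and deleted, and the algorithm may *flip* existing edges to keep the out-degree small. Each flip must be passed on to any data structure built on the orientation, so the number of flips matters in addition to the running time.

Brodal and Fagerberg [BF99] maintain out-degree $O(c)$ with $O(\log n)$ amortized flips per update, and Kowalik [Kow07] obtains $O(c\log n)$ with $O(1)$. Both bounds were recently improved. Following Hiken and Wein [HW26] (see also [Dhu26]), Domingues et al. [DENS26] replaced the logarithm by any fixed iterated logarithm $\log^{(\ell)}n$. Dhulipala and Gowda [DG26] showed that constant out-degree on forests requires $\Omega(2^{\log^* n})$ flips per update. With constant *worst-case* update time, Berglin and Brodal [BB20] obtain out-degree $O(c\log^2 n)$, which [DENS26] improves to $O(c\log n\log^{(\ell)}n)$.

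Blelloch et al. [BBD+26] carry the algorithms of [BF99] and [BB20] to the *parallel batch-dynamic setting*. Their worst-case tradeoff ends at $O(b)$ flips for a batch of $b$ updates, and they count each update as a flip. For single updates this is a natural place to stop, since a worst-case budget below one flip is a budget of zero. For batches there is a whole range in between.

> *What out-degree can be maintained if a batch of $b$ updates may flip only $f\ll b$ existing edges?*

To our knowledge this question has not been studied. The closest work is on load balancing of temporary jobs. With no reassignments, the optimal competitive ratio is $\Theta(\sqrt n)$ [ABK94, AKP+97]. With $1/k$ amortized reassignments per job, Phillips and Westbrook [PW98] achieve $O(k\log n)$.

In this paper we answer the question up to constant factors, provided that $f\le b/4$ and $f+c^2\le cn/16$. For example, take forests and batches of size $4\le b\le\sqrt{n/2}$. Allowing a single flip per batch lowers the optimal out-degree from $\Theta(\sqrt n)$ to $\Theta(b\log_b n)$.

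First, we give a simple sequential algorithm with $1/k$ amortized flips per update and out-degree $O(k\log_k n)$ times the *current* arboricity.

Second, for a known bound $c$, we obtain this tradeoff in the worst case and in parallel, with linear expected work. Already for $k=2$, this improves the best out-degree known for constant worst-case time. It also combines the better halves of two results of [BBD+26] (Table 1).

Third, we prove a matching lower bound. In particular, an algorithm with one flip per four updates needs out-degree $\Omega(\log n)$ on forests. By contrast, a large enough constant number of amortized flips gives $O(\log^{(\ell)}n)$ [DENS26].

| Max out-degree | Work per batch | Flips per batch | Parallel? | Citation |
|---|---|---|---|---|
| $O(c\log^2 n)$ | $O(b)$ | $O(b)$ | | [BB20] |
| $O(c\log^2 n)$ | $O(b)$ expected | $O(b)$ | ✓ | [BBD+26] |
| $O(c\log n)$ | $O(b\sqrt{\log n})$ expected | $O(b\sqrt{\log n})$ | ✓ | [BBD+26] |
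| $O(c\log n\log^{(\ell)}n)$ | $O(b)$ | $O(b)$ | | [DENS26] |
| $O(ck\log_k n)$ | $O(b)$ expected | $\lceil b/k\rceil$ | ✓ | Theorem 2.2 |

*Table 1: Worst-case bounds for a fixed arboricity bound $c$. Here $\ell$ is any constant and $2\le k\le n$.*

## 2 Technical Overview

All graphs are simple and start empty, and deletions come with a pointer to the edge. Choosing the first direction of a new edge is not a flip.

### 2.1 Amortized Orientation with Few Flips

**Greedy placement.** Direct each new edge out of the endpoint of smaller out-degree, and cut the out-degree axis into *strata* of width about $kc$. An edge lands above a stratum only if both of its endpoints have filled that stratum. Few vertices can do so, and few vertices span few edges. Without deletions, the number of edges therefore falls by a factor of about $k$ per stratum.

Deletions spoil this argument, because a vertex that once filled a stratum may now be empty. However, emptying it takes about $kc$ removals, while each such vertex accounts for only $c$ edges on average. So it suffices to place one old edge afresh for every $k$ removals.

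**Theorem 2.1.** *Let $2\le k\le n$ be an integer. There is a deterministic sequential algorithm that maintains an $O(c_tk\log_k n)$-orientation, where $c_t$ is the current arboricity and need not be known. It takes $O(1)$ amortized time per update. A sequence with $D$ deletions causes at most $D/k$ flips.*

**Comparison with Phillips and Westbrook.** Greedy placement with occasional repairs charged to departures is the approach of [PW98]. Guarantees against the current optimum were studied by Westbrook [Wes00]. Theorem 2.1 saves a factor of $\log k$ over [PW98], and our lower bound shows that no more can be saved for $4\le k\le\sqrt{n/2}$ (Appendix A).

### 2.2 Worst-Case Orientation with Few Flips

**Why not flip skylines?** Blelloch et al. repeatedly flip a *skyline*, which consists of the out-edges above an out-degree threshold. In their analysis, which follows [BB20], each update adds potential that takes at least one flip to release. A counter game with one counter per vertex then bounds how much potential can gather in one place. This accounting cannot go below one flip per update.

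**Our algorithm.** We keep one counter per *stratum*. We also use the two-bag *pannier* of [BBD+26], again one per stratum instead of one per vertex. The counter pays for placing old edges from the pannier afresh. When a batch exhausts its budget, payments are postponed. There are only $O(\log_k n)$ counters, and we show that postponement adds only $O(\log_k n)$ to the out-degree.

**Theorem 2.2.** *Let $c\le n$ be a known bound on the arboricity, and let $2\le k\le n$ be an integer. There is a parallel batch-dynamic algorithm that maintains an $O(ck(1+\log_k(n/c)))$-orientation against an adaptive adversary, with the following guarantees.*

- *A batch of size $b$ causes at most $\lceil b/k\rceil$ flips. A sequence with $I$ insertions causes at most $I/k$ flips in total.*
- *A batch takes $O(b)$ work in expectation, $O(b\log n)$ work always, and $O(\log^2 n)$ span.*
- *Run sequentially, the algorithm is deterministic and takes $O(b)$ worst-case time per batch.*

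### 2.3 The Optimal Tradeoff

**Hiding edges among decoys.** An algorithm that rarely flips must get most first directions right. Our adversary inserts many edges at one vertex, so that most of them must point into it. It keeps a few of those and deletes the rest. The kept edges pile up at their other endpoints until they have to flip. The difficulty is to keep about $\log_k n$ edges each time without creating a cycle. Two adjacent levels of a hypercube, visited in binary order, allow this.

**Theorem 2.3.** *Let $n,c,b$ be positive integers and let $0\le f\le b/4$. Suppose that $N=cn/(f+c^2)\ge16$. Put $\kappa=\min\{b/f,\sqrt N\}$, where $b/0=\infty$. Consider batches of size at most $b$ that keep the arboricity at most $c$.*

1. *If $f$ is an integer, a deterministic online algorithm maintains out-degree $O(c\kappa\log_\kappa N)$ with at most $f$ flips in every batch.*
2. *Every online algorithm with at most $f$ amortized flips per batch has out-degree $\Omega(c\kappa\log_\kappa N)$ on some sequence. This holds even for randomized algorithms against an oblivious adversary, with both guarantees in expectation.*

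Taking $b=1$ and $f=1/k$ in part 2, and using the total flip bound of Theorem 2.2, gives the tradeoff for single updates.

**Corollary 2.4.** *For integers $4\le k\le\sqrt{n/(2c)}$, the optimal online out-degree with $1/k$ amortized flips per update is $\Theta(ck\log_k(n/c))$.*

## 3 Preliminaries

### 3.1 Model and Primitives

We use the binary fork-join model of [BBD+26], and the word RAM for sequential bounds. We allow $O(n)$ initialization work. A *flip* is an edge that is present before and after a batch, with different directions. We write $x^+=\max\{x,0\}$.

We need two primitives from [BBD+26, Section 3].

- A *semisort* groups $x$ items by key. It takes $O(x)$ expected work, $O(x\log x)$ work always, and $O(\log x)$ span.
- A *bag* supports inserting $x$ items, deleting $x$ items by pointer, and popping $x$ arbitrary items. Each operation takes $O(x)$ work and $O(\log n)$ span, deterministically.

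A *pannier* consists of a *front* bag and a *back* bag. Items enter at the back and are popped from the front.

### 3.2 Edge Orientations

For an edge set $S$, let $V(S)$ be its set of endpoints. If $S$ lies in a graph of arboricity at most $c$, then
$$|S|\le c\,|V(S)|.\tag{1}$$

A vertex $v$ of out-degree $d^+(v)$ *occupies* the positions $1,\dots,d^+(v)$. To *bid* on a set $S$ of undirected edges, each vertex $v$ numbers its edges in $S$ arbitrarily and bids position $d^+(v)+i$ on the $i$th. Once all bids are made, we *place* some or all of these edges. Placing an edge directs it out of the endpoint with the lower bid, with ties broken arbitrarily. That bid is the edge's *height* until the edge is next placed.

We partition the positions into consecutive intervals, called *strata* $0,1,2,\dots$. Let $w_j$ be the number of pairs $(v,h)$ such that $v$ occupies a position $h$ in stratum $j$. Let $W_j$ be the number of edges whose height lies in stratum $j$ or above.

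**Lemma 3.1.** *Suppose that edges receive directions only by being placed. Then every vertex has at most $h$ out-edges of height at most $h$. Consequently, $w_j\le W_j$.*

*Proof.* Among such out-edges of $v$, consider those placed most recently, and let $e$ be the highest of them. Its height is $d+i\le h$, where $d$ was the out-degree of $v$ before the bidding and $i$ is the number that $v$ gave to $e$. Each of the other edges was one of those $d$ out-edges or received a number below $i$. This proves the first claim.

Hence at least $(d^+(v)-h)^+$ out-edges of $v$ have height above $h$. Take $h$ to be the number of positions below stratum $j$, and sum over $v$. ∎

## 4 Amortized Algorithm

### 4.1 Algorithm Description

In this section let $K=k+1$ and $\Lambda=\lceil\log_k n\rceil$. Stratum $j$ has width $\theta_j=2^{\lfloor j/\Lambda\rfloor}$. Let $E_j$ be the set of edges with height in stratum $j$. Each stratum has a credit $D_j$, initially zero. Whenever a vertex loses an out-edge, it vacates its highest position, and the credit of that position's stratum increases by one.

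**Algorithm 1.** Place an inserted edge, or remove a deleted edge. Then, while some $j$ has $E_{j+1}\ne\emptyset$ and $D_j\ge K|E_{j+1}|$:

1. Set $D_j=0$.
2. Remove all edges of $E_{j+1}$.
3. Bid on these edges and place them, one at a time.

### 4.2 Analysis

*Proof of Theorem 2.1.* Suppose that the loop has removed $R$ edges so far. Each deletion or removal creates one credit, and each removal consumes at least $K$. Thus $KR\le D+R$, so $R\le D/k$. This bounds the flips and shows that the loop terminates.

Store each $E_j$ as a linked list, and look up strata in a table. The loop condition for $j$ needs checking only when $D_j$ or $E_{j+1}$ changes. The amortized time is therefore $O(1)$.

Now consider the state after an update, with $c_t\ge1$. When an edge of $E_{j+1}$ was placed, both endpoints occupied all of stratum $j$. This happened after $D_j$ was last reset. Each of these positions is still occupied or has been vacated since. So if $E_{j+1}\neq\emptyset$, then
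$$\theta_j|V(E_{j+1})|\le w_j+D_j\le W_j+K|E_{j+1}|.$$

Let $j_0$ be the first index with $\theta_{j_0}\ge3Kc_t$. For $j\ge j_0$, the left side is at least $3K|E_{j+1}|$ by (1). Hence $|E_{j+1}|\le W_j/(2K)$.

We claim that $W_{j+1}\le W_j/K$ for all $j\ge j_0$. This is trivial for large $j$. Inducting downward,
$$W_{j+1}=|E_{j+1}|+W_{j+2}\le \frac{W_j}{2K}+\frac{W_{j+1}}{K},$$
which gives the claim because $K\ge2$.

It follows that $W_{j_0+\Lambda}\le c_tn/K^\Lambda\le c_t$. The strata below $j_0+\Lambda$ have total width less than $2\Lambda\theta_{j_0}<12\Lambda Kc_t$. By Lemma 3.1, every out-degree is at most $(12\Lambda K+1)c_t$. ∎

## 5 Worst-Case Algorithm

### 5.1 Algorithm

Besides $k$, the algorithm has an integer parameter $g\ge1$, which controls how many edges may lie above the last counter's stratum. Theorem 2.2 uses $g=c^2$. Set
$$K=8k,\qquad \theta=4Kc,\qquad \Lambda=\max\{1,\lceil\log_k(cn/g)\rceil\},\qquad M_j=Kg\,k^{\Lambda-j}.$$
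Then $M_1\ge cn$, and $M_j\ge K$ for $1\le j\le\Lambda$.

Stratum $j$ is now the interval $(j\theta,(j+1)\theta]$. For $1\le j\le\Lambda$ we store $w_j$, a counter $X_j$ that starts at zero, and a pannier $Q_j$. An edge with height in stratum $s\ge2$ belongs to $Q_{\min\{s-1,\Lambda\}}$. Thus both bids on an edge of $Q_j$ were above stratum $j$. Lower edges belong to no pannier.

Counter $j$ is *payable* if $X_j\ge\max\{w_j,M_j\}+K$.

**Algorithm 2.**

**Place**$(S)$:

1. Bid on $S$. For each bid in a stratum $j\in\{1,\dots,\Lambda\}$, winning or losing, increment $X_j$.
2. Place every edge of $S$, and add it to the back of its pannier if it has one.

**Pay**$(j)$:

1. If the front of $Q_j$ is empty, exchange the front and the back.
2. If the front is now nonempty, pop an edge and remove it from the orientation. This edge is *evicted*.
3. Subtract $K$ from $X_j$.

**Update**$(B)$:

1. Remove the deleted edges from the orientation and from their panniers.
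2. Bid on the inserted edges without changing any counter. Place those whose lower bid is at most $\theta$. Let $S$ be the rest.
3. Call Place$(S)$, and set the budget to $\lceil|S|/k\rceil$.
4. While the budget is positive and some counter is payable, perform a *round*:
   - Go through the payable counters until the budget runs out. For counter $j$, take $a_j=\min\{\text{budget},\lfloor(X_j-\max\{w_j,M_j\})/K\rfloor\}$ out of the budget.
   - For each of these $j$, call Pay$(j)$ exactly $a_j$ times.
   - Call Place on the edges evicted in this round.

Evictions never increase $w_j$, so every payment is made on a payable counter.

Line 2 of Update causes no position above $\theta$ to become occupied. In Place, a vertex has bid every position that it newly occupies. Hence, for $1\le j\le\Lambda$, we always have
$$X_j\ge w_j.\tag{2}$$

### 5.2 Flips, Work and Depth

**Lemma 5.1.** *A batch of size $b$ causes at most $\lceil\min\{b/k,\ cn/(16k^2)\}\rceil$ flips. A sequence with $I$ insertions causes at most $I/k$ flips.*

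*Proof.* Only evicted edges flip, so a batch causes at most $\lceil|S|/k\rceil$ flips. Clearly $|S|\le b$.

In line 2, the highest bid of a vertex is its out-degree plus its number of inserted edges. These values sum to at most $2cn$, and they exceed $\theta$ on $V(S)$. By (1), $|S|\le 2c^2n/\theta=cn/(16k)$.

Finally, suppose that $P$ payments are made in total. The counters gain at most $2(I+P)$, lose $KP$, and stay nonnegative. Thus $P\le2I/(K-2)\le I/k$. ∎

**Lemma 5.2.** *Algorithm 2 meets the work, span and sequential time bounds of Theorem 2.2.*

*Proof.* To bid on $x$ edges, semisort their endpoints. To place or remove $x$ edges, group the changes by vertex, by stratum and by pannier, and apply them with bag operations.

We keep the payable counters in a linked list. We update it sequentially for the $O(\min\{x,\Lambda\})$ counters affected. The $a_j$ payments on one pannier need at most two batch pops. Since $\Lambda=O(\log n)$, a round with $a\ge1$ payments takes $O(a)$ expected work and $O(\log n)$ span.

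A batch makes at most $b$ payments, which gives the work bounds. Sequentially, arrays replace the semisorts and linked lists replace the bags. This gives deterministic time $O(b)$.

It remains to count rounds. Let $\Psi=\sum_j(X_j-\max\{w_j,M_j\})^+$. By Lemma 6.3 below, whose proof does not use this lemma, $\Psi\le\Lambda K+2b$ before the first round.

In a round with $a$ payments, the subtractions lower $\Psi$ by $Ka$. The evictions raise it by at most $a$, and Place raises it by at most $2a$. So $\Psi$ falls by at least $Ka/2$. Unless the round exhausts the budget, $a\ge\Psi/K-\Lambda$, so $(\Psi-\Lambda K)^+$ at least halves.

After $O(\log n)$ rounds we therefore have $\Psi\le\Lambda K+1$. Each further round lowers $\Psi$ by at least $K/2$, so only $O(\Lambda)$ rounds remain. ∎

## 6 Analysis of the Counters

We first show that each counter bounds its pannier, however many payments have been postponed. Deletions are processed first, so the stored edges always lie in a graph of arboricity at most $c$.

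**Lemma 6.1.** *After every call to Place or Pay, and after every batch,*
$$|V(Q_j)|\le \frac{2X_j}{Kc}\qquad\text{and}\qquad |Q_j|\le\frac{2X_j}{K}.$$

*Proof.* Fix $j$. A new *phase* begins at each of the following moments:

- the start of the algorithm;
- just after an exchange that makes the front of $Q_j$ nonempty;
- just after a payment that finds $Q_j$ empty.

The back is empty when a phase begins, and every payment within a phase pops an edge from the front. Let $X^0$ be the value of $X_j$ when the phase begins. We prove by induction on phases that the front then has at most $X^0/(2Kc)$ endpoints. This is trivial when the phase begins with an empty pannier.

Assume this for the current phase. Suppose that the phase has so far seen $a$ payments and $y$ increments of $X_j$. By (1), the front began with at most $X^0/(2K)$ edges, so $Ka\le X^0/2$. Since $X_j=X^0+y-Ka$, we obtain
$$X^0+y\le2X_j.\tag{3}$$

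Let $v$ be an endpoint of an edge in the back. In some call to Place during this phase, $v$ bid above stratum $j$. In that call, $v$ either occupied or bid each position of stratum $j$. A position that it occupied was either occupied when the phase began or bid in an earlier call of the phase.

So each of these $\theta$ positions of $v$ is counted in the initial value of $w_j$ or in $y$. By (2) and (3), the number of endpoints of the back is at most
$$\frac{X^0+y}{\theta}\le\frac{X_j}{2Kc}.$$
This is the induction hypothesis for a phase that begins with an exchange.

By (3), the front has at most $X^0/(2Kc)\le X_j/(Kc)$ endpoints. Adding the two bounds gives the first claim, and (1) gives the second. ∎

**Lemma 6.2.** *If no counter is payable, then $X_j<M_j+K$ for every $j$.*

*Proof.* It suffices to show that $w_j\le M_j$ for all $j$. Suppose instead that $\mu=\max_{1\le j\le\Lambda} w_j/M_j>1$, and let $j$ attain the maximum. Since $w_1\le cn\le M_1$, we have $j\ge2$.

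No counter is payable, so $X_i<\mu M_i+K\le2\mu M_i$ for every $i$. Lemmas 3.1 and 6.1 now give
$$w_j\le W_j=\sum_{i\ge j-1}|Q_i|<\frac{4\mu}{K}\sum_{i\ge j-1}M_i\le\frac{4\mu}{K}\cdot2kM_j=\mu M_j.$$
This contradicts the choice of $j$. ∎

**Lemma 6.3.** *After every batch, $\Phi:=\sum_j(X_j-M_j)^+\le\Lambda K$.*

*Proof.* Initially $\Phi=0$. If a batch ends with no payable counter, apply Lemma 6.2.

Otherwise the batch made $a=\lceil|S|/k\rceil$ payments, each of which lowered $\Phi$ by $K$. Its calls to Place raised $\Phi$ by at most $2|S|+2a\le(2k+2)a\le Ka$. So $\Phi$ did not increase over the batch. ∎

**Lemma 6.4.** *After every batch, each vertex has at most $(\Lambda+1)\theta$ out-edges outside $Q_\Lambda$. Moreover, $Q_\Lambda$ has at most $2(g+\Lambda)$ edges and at most $2(g+\Lambda)/c$ endpoints.*

*Proof.* Edges outside $Q_\Lambda$ have height at most $(\Lambda+1)\theta$, so Lemma 3.1 gives the first claim. By Lemma 6.3, $X_\Lambda\le K(g+\Lambda)$. Now apply Lemma 6.1. ∎

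*Proof of Theorem 2.2.* Take $g=c^2$. The graph is simple, so each vertex has at most $|V(Q_\Lambda)|\le2c+2\Lambda$ edges in $Q_\Lambda$. Every out-degree is thus at most $32kc(\Lambda+1)+2c+2\Lambda$. Lemmas 5.1 and 5.2 give the other bounds.

The out-degree and flip bounds hold for every outcome of the semisorts, and each semisort uses fresh randomness. Hence the adversary may be adaptive. ∎

## 7 Lower Bound

Fix $n$, $c$ and $b$. Call an online algorithm *$(\Delta,f)$-good* if the following hold on every fixed sequence of batches of size at most $b$ that keeps the arboricity at most $c$.

- After each batch, every vertex has expected out-degree at most $\Delta$.
- The first $t$ batches cause at most $ft+\gamma$ flips in expectation, where $\gamma$ does not depend on $t$ or on the sequence.

Three ingredients below also appear in [DG26]: passing to expected shares, blowing up a forest to raise its arboricity, and counting flips by inspecting an edge at both endpoints. The lower bound of [DG26] is offline and concerns out-degrees far below $c\log n$. Our decoys exploit the fact that the algorithm is online.

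### 7.1 The Share Game

The game is played on a forest with $\nu$ vertices and has a *load* $\delta$. In one *step*, the adversary either inserts a set of edges or deletes a set of edges, keeping the graph acyclic. The player then splits each edge into two nonnegative *shares* that sum to one, one share for each endpoint. The shares at a vertex may total at most $\delta$.

When the shares of a surviving edge change by $x$ in absolute value, the player incurs *movement* $x$. We will use the following fact. If an edge $uv$ has share $\alpha$ at $u$ at one time and share $\beta$ at $v$ at a later time, then its movement is at least $1-\alpha-\beta$.

An *$(S,U,R)$-sweep* is an adaptive strategy for the adversary that starts and ends with no edges. It uses at most $S$ steps and $U$ edge updates, and it forces total movement at least $R$.

**Lemma 7.1.** *Suppose that there is an $(S,U,R)$-sweep on $\nu$ vertices for load $\Delta/c$. Let $q$ be a positive multiple of $c^2$ with $\nu\le cn/q$. Then every $(\Delta,f)$-good algorithm satisfies*
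$$f\ge\frac{R}{S/q+U/b}.$$

*Proof.* Replace each vertex of the forest by $c$ vertices and each edge by $K_{c,c}$. The result has arboricity at most $c$. To see this, two-color the forest and fix $s$. The edges from copy $i$ on the first side to copy $i+s \bmod c$ on the second, over all $i$, form a forest.

Take $q/c^2$ disjoint copies of this graph. Each forest vertex now stands for $q/c$ vertices and each forest edge for $q$ edges. At most $n$ vertices are used.

Carry out a step with $x$ updates in $\lceil qx/b\rceil$ batches. Each intermediate graph is a subgraph of the graph before or after the step.

After the step, define the share of $u$ in an edge to be the expected fraction of its $q$ copies that are directed out of copies of $u$. The shares at $u$ total at most $(q/c)\Delta/q=\Delta/c$, so this is a legal play. Movement $x$ requires at least $qx$ expected flips.

The shares are expectations, so they depend only on the updates so far and not on the random bits. Playing the sweep against them therefore produces a fixed sequence. Repeating it $T$ times gives
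$$TqR\le fT(S+qU/b)+\gamma.$$
Let $T$ tend to infinity. ∎

### 7.2 Sweeping a Hypercube

The $d$-cube has vertices $0,\dots,2^d-1$, and two vertices are adjacent if they differ in one bit. Let $C_t$ be the set of its edges $xy$ with $x\le t\le y$.

**Lemma 7.2.** *Each $C_t$ is a forest.*

*Proof.* Suppose that $xy\in C_t$ changes bit $i$. Then $x$, $y$ and $t$ agree above bit $i$, and exactly one endpoint differs from $t$ in bit $i$. Call it the *owner* of the edge. The owner has the larger XOR with $t$.

The highest bit in which the owner differs from $t$ is $i$, so each vertex owns at most one edge. On a cycle, however, the vertex with the largest XOR would own two. ∎

**Lemma 7.3.** *For every load $\delta$, there is a $(2^{d+1},\ d2^d,\ 2^d(d/2-\delta))$-sweep on $2^d$ vertices.*

*Proof.* For $t=0,\dots,2^d-1$, insert the edges from $t$ to its larger neighbors, and then delete the edges to its smaller neighbors.

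Between these two steps the graph is $C_t$, which contains all $d$ edges at $t$. Record their shares at $t$. The recorded shares total at most $\delta2^d$, and each of the $d2^{d-1}$ edges is recorded at both ends. The movement is therefore at least $d2^{d-1}-\delta2^d$. ∎

### 7.3 Adding Decoys

Lemma 7.3 says nothing once the load exceeds $d/2$. The next sweep handles larger loads.

**Lemma 7.4.** *Let $r$ and $L$ be positive integers and let $\delta\le rL/6$. For some $H\ge1$, there is a $(3rH,\ 2r^2LH,\ rLH/2)$-sweep for load $\delta$ on at most $(6r)^{L+1}$ vertices.*

*Proof.* Take the cube of dimension $d=rL+L-1$. A *hub* is a vertex with exactly $L$ zero bits, and a *sink* is a vertex with exactly $L-1$. A hub has $L$ larger neighbors, all of them sinks. A sink has $rL$ smaller neighbors, all of them hubs. There are
$$H=\binom dL\le(e(r+1))^L\le(6r)^L$$
hubs and $H/r$ sinks.

The game uses $r$ copies of each hub and $2r$ copies of each sink. This makes $rH+2H\le(6r)^{L+1}$ vertices.

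**The strategy.** Visit the hubs and sinks in increasing order. At a sink, delete all edges at its copies in one step.

At a hub $t$, treat its copies one at a time. Call a sink copy *free* if it has no edge to a copy of $t$. Each copy $u$ of $t$ takes two steps.

1. For each of the $L$ sinks $z$ adjacent to $t$, insert edges from $u$ to $r$ free copies of $z$.
2. For each $z$, *keep* one of these $r$ edges whose share at $u$ is smallest. Delete the others, which are the *decoys*.

Earlier copies of $t$ have taken at most $r-1$ copies of $z$, so enough free copies exist. Every sink comes after its hubs, so the sweep ends with no edges. It has $2rH+H/r\le3rH$ steps and $2r^2LH$ updates.

**Acyclicity.** It suffices to consider the graph just after an insertion step at a copy $u$ of $t$. Map each copy to its cube vertex. Every present edge maps into $C_t$. At each vertex other than $u$, distinct neighbors have distinct images.

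Suppose that there is a cycle. Traverse it from $u$ if it contains $u$, and from any vertex otherwise. Its image is a walk of positive length in $C_t$ that returns to its start and never immediately reverses an edge. No forest has such a walk, which contradicts Lemma 7.2.

**Movement.** There are $rLH$ kept edges. Record the hub share of each one just after its insertion. It is the smallest share in a group of $r$, so the recorded shares at one hub copy total at most $\delta/r$. Over all $rH$ hub copies they total at most $\delta H$.

Record the sink share of each kept edge just before its deletion. There are $2H$ sink copies, so these shares total at most $2\delta H$. The movement is at least $rLH-3\delta H\ge rLH/2$. ∎

**Remark.** An offline algorithm can direct kept edges out of hubs and decoys out of sinks. This gives out-degree at most $L$ with no flips at all. So the competitive guarantees of [BF99, BBD+26] do depend on charging for the updates themselves.

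## 8 Tradeoffs

We now prove Theorem 2.3. Its hypotheses give $\kappa\ge4$, $\log_\kappa N\ge2$ and $n\ge16c$.

### 8.1 The Upper Bound

*Proof of Theorem 2.3, part 1.* There are three cases.

**Case 1: $f<8c^2$ and $\kappa=b/f$.** Apply Theorem 2.2 with $k=\lceil\kappa\rceil$. Each batch causes at most $\lceil b/k\rceil\le f$ flips. Since $n/c<9N$, the out-degree is $O(c\kappa\log_\kappa N)$.

**Case 2: $f<8c^2$ and $\kappa=\sqrt N$.** Here $c\kappa>\sqrt{cn}/3$. We use the Robin Hood rule of [AKP+97], which makes no flips.

Call a vertex *rich* if its out-degree is at least $s=\lceil\sqrt{cn}\rceil$. At most $s$ vertices are rich at once. Process the deletions first, and then the insertions one at a time. Direct a new edge out of an endpoint that is not rich if there is one. Otherwise direct it out of the endpoint that became rich more recently.

Consider the moment at which a rich vertex $v$ last became rich. Every out-edge that $v$ gained afterward points to a vertex that was rich at that moment. The graph is simple, so $d^+(v)\le2s$.

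**Case 3: $f\ge8c^2$.** Run Algorithm 2 with $k=\lceil4\kappa\rceil$ and $g=\lfloor f/8\rfloor$. Then $cn/g\le32N$, so $\Lambda=O(\log_\kappa N)$.

If $\kappa=b/f$, then $b/k\le f/4$. If $\kappa=\sqrt N$, then $cn/(16k^2)\le(f+c^2)/256\le f/4$. By the proof of Lemma 5.1, a batch evicts at most $\lceil f/4\rceil\le f/2$ edges.

If $g<\Lambda$, Lemma 6.4 bounds the out-degree by $(\Lambda+1)\theta+4\Lambda$, and we are done.

Otherwise $|Q_\Lambda|\le4g\le f/2$ after every batch. In this case, report a freshly computed $c$-orientation on $Q_\Lambda$, and report the algorithm's own directions on all other edges. The algorithm's internal state is not changed. An edge whose reported direction changes was either evicted during the batch or stayed in $Q_\Lambda$. So there are at most $f$ flips, and the reported out-degree is at most $(\Lambda+1)\theta+c$. ∎

### 8.2 The Lower Bound

*Proof of Theorem 2.3, part 2.* Take a $(\Delta,f)$-good algorithm, and put $\delta=\Delta/c$.

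**Case 1: $\kappa\ge24$.** Set
$$r=\lfloor\kappa/24\rfloor,\qquad L=\lfloor\log_\kappa N\rfloor-1,\qquad q=c^2\left(\lfloor10f/c^2\rfloor+1\right).$$
Then $r,L\ge1$ and $b/r>10f$. Also $10f<q\le10(f+c^2)$. The sweep of Lemma 7.4 fits, because
$$(6r)^{L+1}\le(\kappa/4)^{L+1}\le N/16\le cn/q.$$
If $\delta\le rL/6$, Lemmas 7.1 and 7.4 give
$$f\ge\frac{1}{6/(qL)+4r/b}\ge\frac{\min\{q,\ b/r\}}{10}>f,$$
a contradiction. So $\delta>rL/6$. Since $r\ge\kappa/48$ and $L\ge\frac13\log_\kappa N$, the bound follows.

**Case 2: $\kappa<24$.** We must show that $\delta=\Omega(\log N)$. If $N<2^{16}$, insert $K_{c,c}$. This forces $\delta\ge1/2$, which suffices.

Otherwise $\kappa=b/f$, so $b<24f$. Put $q=c^2\lceil b/c^2\rceil$ and $d=\lfloor\log_2(N/24)\rfloor$. Then $b\le q\le24(f+c^2)$ and $2^d\le cn/q$. Lemmas 7.1 and 7.3 give
$$\frac d2-\delta\le f\left(\frac2q+\frac db\right)\le\frac{d+2}{4}.$$
Hence $\delta\ge(d-2)/4\ge\frac18\log_2N$. ∎

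## 9 Conclusion

We have determined the optimal online out-degree for $f\le b/4$ flips per batch, whenever $f+c^2\le cn/16$. Three questions remain.

1. What is the worst-case tradeoff when $f$ is a large constant times $b$? Our lower bound does not apply there, so it does not show that $c\log n$ is the best out-degree for constant update time.
2. Theorem 2.1 follows the current arboricity, while Theorem 2.2 needs a fixed bound. Can an $O(c_t\log n)$-orientation be maintained in constant worst-case time?
3. Can the parallel algorithm achieve linear work deterministically?

## A Appendix: Application to Load Balancing

Unit jobs arrive and depart, and each must be assigned to one of a given subset of $n$ servers. An algorithm is *strictly $\lambda$-competitive* if its maximum load is always at most $\lambda$ times the optimum for the jobs currently present.

**Corollary A.1.** *Let $4\le k\le\sqrt{n/2}$ be an integer. For unit jobs, with $1/k$ amortized reassignments per arrival or departure, the optimal strict competitive ratio is $\Theta(k\log_k n)$.*

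*Proof.* Run Algorithm 1, treating the allowed servers of a job as its endpoints and placing the job on a least loaded one. Let $c_t$ be the current optimum. At most $c_t|A|$ jobs have all their allowed servers in a set $A$. This is (1), the only property of the graph used to bound the out-degree. The flip bound uses no property of the graph. So the proof of Theorem 2.1 gives the upper bound.

For the lower bound, the edges of a forest are jobs with two allowed servers and optimum at most one. Apply Corollary 2.4 with $c=1$. ∎
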